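\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\Enc}{Enc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The Sample Complexity of Matching\\ Population Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability based generalization bounds for noisy gradient methods grow like $\sqrt{T}/n$ with the number of steps $T$. We ask whether this growth is a feature of particular algorithms or a limit on learning itself. Suppose that a $T$-step method in $\R^p$ reaches a certain risk whenever its gradients are within $\eps$ of the population gradients. We prove that the worst case number of examples needed to come within $\gamma$ of that risk, by any algorithm, is
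\[
\min\Big\{\frac{pT}{\gamma^2},\ \ \frac{1}{\eps^2}+\frac{\sqrt{pT}}{\eps},\ \ \frac{T}{\eps^2}\Big\}
\]
up to logarithmic factors. The three terms come from uniform convergence, stable reuse of the data, and a single pass over the data. Our main contribution is the lower bound, which loses no logarithms. It holds for sign descent on bounded, Lipschitz and smooth losses, against learners that know the method, see every sampled loss in full, and have unlimited time. The general case uses growing step sizes. For $p\ge T^2/\eps^2$ a constant step size suffices, and a single pass is then optimal. As a consequence, we determine the cost of estimating $T$ adaptively chosen gradients in every dimension, and show that knowing the optimizer in advance does not reduce it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability is one of the main tools for explaining why gradient methods generalize while reusing their training data \citep{hardt2016}. For stochastic gradient Langevin dynamics (SGLD) on non-convex losses, \citet{mou2018} and \citet{li2020} proved bounds of order $\sqrt{T}/(\alpha n)$, where $n$ is the sample size, $T$ is the number of steps, and $\alpha$ is the noise level per gradient coordinate. \citet{banerjee2022} extended this rate to Exponential Family Langevin Dynamics (EFLD), which includes a noisy form of Sign-SGD. They also gave optimization guarantees, which deteriorate as $\alpha$ grows. In dimension $p$, noise of level $\alpha$ perturbs the gradient by about $\eps=\alpha\sqrt p$. So if optimization tolerates gradient errors of size $\eps$, these bounds become informative at $n\approx\sqrt{pT}/\eps$.

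It is not clear from this work whether that sample size is necessary. A fixed set of $T$ gradients can be estimated from $O(\log (2T)/\eps^2)$ examples. An instance on which SGLD overfits does not settle the question, since another algorithm may learn it. The lower bounds of adaptive data analysis \citep{hardt2014,steinke2015} do not settle it either. They use an analyst who holds secret information about the distribution, and they require answers to be given one at a time. A training algorithm has no such secrets. A learner can read its code, explore all of its possible trajectories on the sample, or abandon gradients altogether.

In this paper, we show that none of this helps in the worst case. In Section~\ref{sec:main}, we compare an arbitrary learner with a gradient method that is given approximate population gradients, and we determine the minimax sample complexity of this comparison up to logarithmic factors. The sample size $\sqrt{pT}/\eps$ suggested by stability is necessary unless counting trajectories or making a single pass is already cheaper.

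In Section~\ref{sec:lower}, we construct the hard problems. Examples are tables of skewed Rademacher variables, censored by a public rule. Censoring preserves conjugacy, so the posterior mean stays linear in the data. This gives an exact identity between the progress made on the population and the total amount by which the training examples are overfitted. The identity holds on every trajectory, which is why searching over trajectories cannot help the learner.

In Section~\ref{sec:upper}, we describe three learners that together match the lower bound. They are assembled from known ideas. Appendix~\ref{app:related} discusses earlier work.

\section{Generalization Relative to Population Gradient Descent}
\label{sec:main}

Let $\cZ$ be an instance space. A \emph{loss} is a function $\ell:\R^p\times\cZ\to[0,1]$ that is differentiable in $w$ with $\|\nabla\ell(w,z)\|_2\le1$. It is \emph{smooth} if $\nabla \ell(\cdot,z)$ is $1$-Lipschitz for every $z$. For a distribution $D$ on $\cZ$, write $D(f)=\E_{z\sim D}f(z)$ and $L_D(w)=D(\ell(w,\cdot))$. Throughout, $c$ and $C$ denote small and large positive absolute constants, which we have not optimized.

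A \emph{$T$-step gradient method} $A$ is a deterministic procedure with at most $T$ steps. At step $t$ it chooses a point $w_{t-1}$, as a function of the earlier replies, and receives a reply $g_t\in\R^p$. At the end it outputs a point. A run is \emph{$\eps$-accurate} if $\|g_t-\nabla L_D(w_{t-1})\|_2\le\eps$ for all $t$. The risk guaranteed by $A$ is
\begin{equation}
L_D^{\eps}(A)\triangleq\sup\big\{L_D(w): w\text{ is the output of an $\eps$-accurate run of }A\big\}~.
\end{equation}
Our main example is \emph{sign descent}: $w_0=0$ and $w_t=w_{t-1}-\eta_t\sign(g_t)$, with $\sign(0)=1$ and the last iterate as output.

A \emph{learner} is any randomized map from a sample $S\in\cZ^n$ to a point $\hat w\in\R^p$. It may depend on $\ell$, $A$ and all parameters, but not on $D$. It \emph{matches} $A$ if
\begin{equation}
\E_{S\sim D^n}\,L_D(\hat w)\le L_D^{\eps}(A)+\gamma\qquad\text{for every }D~.
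\end{equation}
Let $n^*(p,T,\eps,\gamma)$ be the least $n$ for which every $T$-step method, on every loss in dimension $p$, is matched by some learner. Define
\begin{equation}
N(p,T,\eps,\gamma)\triangleq\min\Big\{\frac{pT}{\gamma^2},\ \ \frac{1}{\eps^2}+\frac{\sqrt{pT}}{\eps},\ \ \frac{T}{\eps^2}\Big\}~.
\end{equation}

\begin{theo}
\label{theo:main}
For all $p,T\ge1$ and $0<\eps,\gamma\le c$,
\[
c\,N(p,T,\eps,\gamma)~\le~ n^*(p,T,\eps,\gamma)~\le~ C\,N(p,T,\eps,\gamma)\,\log^5\frac{pT}{\eps\gamma}~.
\]
\end{theo}

The lower bound follows from part (a) of the next result.

\begin{theo}
\label{theo:lower}
Let $p,T\ge1$ and $0<\eps,\gamma\le c$. There is an absolute constant $C_0$ such that, in each of the following cases, there is a smooth loss on $\R^p$ with finite $\cZ$ for which no learner with $n$ examples matches $A$:
\begin{enumerate}
\item[(a)] $n\le cN(p,T,\eps,\gamma)$, and $A$ is sign descent with at most $T$ steps of size $\eta_t=C_03^t$;
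\item[(b)] $n\le c\min\{p/\gamma^2,\ 1/\eps^2+\sqrt p/\eps,\ T/\eps^2\}$, and $A$ is sign descent with at most $T$ steps of constant size $\eta_t=C_0$.
\end{enumerate}
If $T\ge C$ and $pT\ge C/\eps^2$, then in case (a) every learner has a distribution $D$ with
\begin{equation}
L_D^\eps(A)\le0.005\qquad\text{and}\qquad \E\, L_D(\hat w)\ge0.48~.
\label{eq:strong}
\end{equation}
\end{theo}

\begin{remark}
Noisy Sign-SGD \citep{banerjee2022} replaces $\sign(g_j)$ by a sign that equals $\pm1$ with probability proportional to $e^{\pm g_j/\alpha}$. This amounts to adding $\alpha/2$ times a standard logistic variable to $g_j$. For $\alpha=\eps/(\sqrt p\log(200pT))$, its run on population gradients is $\eps$-accurate with probability at least $0.99$, so it solves our hard problems. At this noise level, the rate $\sqrt T/(\alpha n)$ is $\sqrt{pT}/(\eps n)$ up to a logarithm. For $T\ge C$ and $C/(T\eps^2)\le p\le T/\eps^2$, \eqref{eq:strong} shows that no algorithm learns while $\sqrt{pT}/(\eps n)$ is large. \qed
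\end{remark}

\begin{remark}
\label{rem:const}
The growing steps in (a) let the iterate record its own history. With a constant step size, sign descent has at most $(2T+1)^p$ possible outputs, so $O(p\log(2T+1)/\gamma^2)$ examples also suffice to match it. Hence (b) is tight up to logarithms when $pT\le1/\eps^2$ and when $p\ge T^2/\eps^2$. In the latter, overparameterized case, no way of reusing data improves on a single pass by more than a logarithm. Between the two cases, our bounds for constant steps differ by a factor of up to $\sqrt T$, and we have not closed this gap. \qed
\end{remark}

Any procedure that estimates the gradients along a run is also a learner, which gives the following.

\begin{corr}
\label{corr:est}
For $0<\eps\le c$, the worst case number of examples needed to produce an $\eps$-accurate run of a $T$-step method, with probability at least $2/3$ for every $D$, is
\[
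\frac1{\eps^2}+\min\Big\{\frac{\sqrt{pT}}{\eps},\ \frac{T}{\eps^2}\Big\}
\]
up to a factor $O(\log^5(pT/\eps))$. The upper bound is achieved online, without knowledge of the method. The lower bound holds even if the method is known in advance and all replies are chosen together.
\end{corr}

\begin{remark}
For $p=1$, a gradient query is a statistical query. Thus the $\Omega(\sqrt{T}/\eps)$ lower bound of adaptive data analysis \citep{steinke2015} holds, without computational assumptions, for one fixed deterministic analyst who does not know the distribution and whose strategy is public. \qed
\end{remark}

\section{Lower Bounds from Censored Exponential Families}
\label{sec:lower}

We first reduce Theorem~\ref{theo:lower} to a combinatorial statement and then give the construction. Complete proofs are in Appendix~\ref{app:lower}.

\subsection{Sign Protocols}

A \emph{protocol} of dimension $p$ and length $T$ is indexed by sequences $\xi=(\xi_1,\ldots,\xi_t)$ of vectors in $\{\pm1\}^p$. Each sequence with $0\le t<T$ has a \emph{signal} $h_\xi:\cZ\to\R^p$ with $\|h_\xi(z)\|_2\le1$. Each \emph{complete} sequence, with $t=T$, has a \emph{reward} $r_\xi:\cZ\to[0,1]$. A complete sequence is \emph{$\eps$-admissible} for $D$ if for every $t$ there is $y_t\in\R^p$ with
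\[
\|y_t-D(h_{\xi_1,\ldots,\xi_{t-1}})\|_2\le\eps\qquad\text{and}\qquad \xi_{t,j}\,y_{t,j}\ge0\ \text{ for all }j~.
\]
Suppose that the signal $h$ used at step $t$ is supported on a fixed set of $k$ coordinates. Comparing with $y_t$ on those coordinates shows that an admissible sequence satisfies
\begin{equation}
\langle\xi_t,D(h)\rangle\ge\|D(h)\|_1-2\eps\sqrt k~.
\label{eq:sign}
\end{equation}

\begin{lemm}
\label{lemm:real}
Fix a protocol of dimension $p$ and length $T$, and let $\eps\le c$. Consider $T$ steps of sign descent, either (a) in $\R^p$ with $\eta_t=C_03^t$, or (b) in any dimension at least $9pT$ with $\eta_t=C_0$. In both cases there are a smooth loss $\ell$ and a map $w\mapsto\xi(w)$ to complete sequences such that, for every $D$ and $w$,
\begin{equation}
L_D(w)\ge\tfrac12\big(1-D(r_{\xi(w)})\big)~.
\label{eq:real}
\end{equation}
If $w$ is the output of an $\eps$-accurate run, then equality holds and $\xi(w)$ is $2C_0\eps$-admissible.
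\end{lemm}

It therefore suffices to build protocols in which every admissible sequence has a large reward, but no learner can find a sequence with a large reward.

\subsection{The Corridor Problem}
\label{ssec:corridor}

Set
\begin{equation}
R=\lfloor T/3\rfloor~,\qquad b=(2^{-32}/\eps)^2~,\qquad s=\sqrt{pR}+5p/\sqrt b~.
\end{equation}
In this subsection we assume $\eps\le c$, $T\ge C$ and $pT\ge C/\eps^2$, so that
\begin{equation}
b\ge1\qquad\text{and}\qquad s\le\eps pR/100~.
\label{eq:regime}
\end{equation}

\noindent{\bf Paths and scores.} A \emph{path} is a sequence of $R$ triples $(\sigma_t,e_t,d_t)\in\{\pm1\}^p\times\{0,1\}\times\{\pm1\}$. Its $t$-th \emph{node} $v_t$ consists of its first $t-1$ triples. A \emph{table} $x$ assigns a vector $x_v\in\{\pm1\}^p$ to every possible node $v$. Along a path, define the \emph{score} of $x$ and the \emph{center} of the corridor by
\begin{equation}
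Y_t(x)=\sum_{u=1}^te_u\langle\sigma_u,x_{v_u}\rangle~,\qquad\rho_t=21s\sum_{u=1}^td_u~,\qquad 0\le t\le R~.
\end{equation}
Thus $\sigma_t$ proposes a direction, $e_t$ accepts or skips it, and $d_t$ moves the corridor.

\medskip
\noindent{\bf Censoring.} A table is \emph{visible} at $v_t$ if $|Y_u(x)-\rho_u|\le41s$ for all $u<t$. This depends only on $v_t$ and on the entries of $x$ at proper ancestors of $v_t$. An \emph{example} $z$ is obtained from a table by replacing $x_v$ with $0$ at every node where the table is not visible. The set $\cZ$ of examples is finite.

\medskip
\noindent{\bf Distributions.} For $\mu=(\mu_v)$ with $\mu_v\in[-1,1]^p$, let $D_\mu$ be the law of the example obtained from a table whose entries $x_{v,j}$ are independent signs with means $\mu_{v,j}$. We draw $\mu$ from the conjugate prior: its coordinates are independent, with density proportional to $(1-u^2)^{b-1}$ on $[-1,1]$.

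\medskip
\noindent{\bf The protocol.} There are $R$ rounds of three steps each. In round $t$, all three signals are zero on examples that are not visible at $v_t$. On visible examples they are as follows.
\begin{enumerate}
\item The signal is $x_{v_t}/\sqrt p$. The chosen sign vector is $\sigma_t$.
\item The signal is $+1$ if $|\langle\sigma_t,x_{v_t}\rangle|\le11s$ and $-1$ otherwise. We set $e_t=1$ if the chosen sign is $+1$, and $e_t=0$ otherwise.
\item The signal is $\sign(Y_t(x)-\rho_{t-1})$. The chosen sign is $d_t$.
\end{enumerate}
In steps 2 and 3, the signal occupies the first coordinate and the other $p-1$ signs are ignored. The reward is $1$ if
\begin{equation}
\rho_R\ge2\eps pR\qquad\text{and}\qquad|Y_t(x)-\rho_t|\le41s\ \text{ for all }t\le R~,
\label{eq:reward}
\end{equation}
and $0$ otherwise. All signals and rewards are functions of the censored example $z$. The task is to raise the corridor while keeping most of the population inside it.

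\begin{prop}[Optimization guarantee]
\label{prop:opt}
With probability at least $255/256$ over $\mu$, every sequence $\xi$ that is $\eps$-admissible for $D_\mu$ has $D_\mu(r_\xi)\ge0.99$.
\end{prop}

\begin{prop}[Hardness]
\label{prop:hard}
If $n\le c\min\{\sqrt{pT}/\eps,\ T/\eps^2\}$, then every randomized map from $S\sim D_\mu^n$ to a complete sequence $\xi$ satisfies $\E\,D_\mu(r_\xi)\le0.03$. The expectation includes the draw of $\mu$.
\end{prop}

Parameters outside the range of this subsection are covered by a non-adaptive instance (Proposition~\ref{prop:small} in Appendix~\ref{app:lower}).

\subsection{Proof Sketch of Proposition~\ref{prop:hard}}

\noindent{\bf The Posterior Mean.} The censoring rule does not involve $\mu$. So if $n_v$ training examples are visible at $v$, the posterior mean of $\mu_v$ is the sum of their entries divided by $n_v+2b$. Equivalently,
\begin{equation}
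\sum_{i\text{ visible at }v}(x_{i,v}-\hat\mu_v)=2b\,\hat\mu_v~.
\label{eq:conj}
\end{equation}
This holds at every node, for every sample.

\medskip
\noindent{\bf Progress Forces Overfitting.} Take the inner product of \eqref{eq:conj} with $e_t\sigma_t$ and sum along the learner's path. The right side is $2b$ times the posterior mean of the final population score. For a path with a large reward, this is at least of order $b\eps pR\approx pR/\eps$. The left side is the total lead of the training examples over the population.

\medskip
\noindent{\bf Overfitting Is Limited.} An example that gains a lead much larger than $s$ leaves the corridor, is censored, and contributes nothing further. The total lead is therefore $O(ns)$ plus the jumps made at the moments of leaving, and these add up to $O(ns+p\sqrt{nR})$ on all paths simultaneously. The resulting inequality $pR/\eps\lesssim ns+p\sqrt{nR}$ gives both terms of the bound.

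\section{Matching Upper Bounds}
\label{sec:upper}

\begin{theo}
\label{theo:upper}
For $0<\eps,\gamma\le c$, every $T$-step method on every loss in dimension $p$ can be matched with each of the following numbers of examples:
\[
\text{(a) }\ \frac{CpT}{\gamma^2}\log\frac1\eps~,\qquad
\text{(b) }\ C\Big(\frac1{\eps^2}+\frac{\sqrt{pT}}{\eps}\Big)\log^5\frac{pT}{\eps\gamma}~,\qquad
\text{(c) }\ \frac{CT}{\eps^2}\log\frac T\gamma~.
\]
In (b) and (c), the learner answers the gradient queries online and produces an $\eps$-accurate run with probability at least $1-\gamma$.
\end{theo}

The learner in (a) minimizes the empirical risk over a finite set of possible outputs. The learner in (c) uses a fresh batch at each step. The learner in (b) reuses the sample through a noisy mechanism whose stability parameter is a constant, and reweights the examples to remove the resulting bias. The proofs are in Appendix~\ref{app:upper}.

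\begin{remark}
Parts (a) and (c) are standard. Part (b) combines the reduction from vector to scalar queries of \citet{feldman2017} with reweighting of a privately reused sample, an idea that appears in \citet{gribelyuk2026}. We prove the version we need, and claim no novelty for the scalar rate. \qed
\end{remark}

\section{Conclusions}
\label{sec:conc}

We have determined, up to logarithmic factors, how many examples are needed to do as well as a gradient method with approximate access to the population. In the worst case, the best of uniform convergence, stable reuse and a single pass cannot be improved. Guarantees that allow longer training must therefore use more than boundedness and smoothness of the loss and success of the method on the population.

Two questions remain open. The first is the gap for constant step sizes in Remark~\ref{rem:const}. The second concerns the form of the output. Our learners must return a parameter vector, and our hard problems have many good ones. We do not know whether the polynomial dependence on $T$ persists for improper prediction, or when the correct output is unique.

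\newpage
\appendix

\section{Related Work}
\label{app:related}

\noindent\textbf{Noisy iterative algorithms.} The bounds of \citet{mou2018}, \citet{li2020} and \citet{banerjee2022} control the generalization gap of specific algorithms. So does the time-independent bound of \citet{harel2025} for Langevin dynamics, which depends on the temperature instead of $T$. Lower bounds for specific algorithms are also known, for example for full-batch gradient descent on convex losses \citep{amir2021}. Theorem~\ref{theo:lower} concerns the risk of all learners.

\medskip
\noindent\textbf{Adaptive data analysis.} Differential privacy allows $k$ adaptive statistical queries to be answered with $\tilde O(\sqrt k/\eps^2)$ examples \citep{dwork2015,bassily2016}. This is optimal for mechanisms that generalize post hoc \citep{nissim2018}. \citet{gribelyuk2026} show that a privately reused sample admits weights under which all queries are accurate, and they learn such weights from failed predictions. The lower bounds of \citet{hardt2014}, \citet{steinke2015} and \citet{lyu2024} are for online mechanisms facing an analyst with secret knowledge of the distribution. The last of these also treats queries asked in batches. \citet{elder2016} removed this asymmetry of information and found obstacles for particular classes of mechanisms. \citet{nissim2023} obtained a lower bound without the asymmetry for efficient mechanisms, under cryptographic assumptions. To our knowledge, none of these arguments applies to an unbounded learner that knows the analyst's entire strategy.

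\medskip
\noindent\textbf{Gradients as statistical queries.} This viewpoint is developed by \citet{feldman2017}. \citet{zhou2020} use it to bound population gradients in non-convex optimization. \citet{abbe2021} show that gradient descent of limited precision can simulate statistical query algorithms, and Lemma~\ref{lemm:real} is a simple simulation in the same spirit. \citet{livni2024} asked how many examples are needed to estimate the gradients along an optimization trajectory, and proved lower bounds for online oracles in the convex setting.

\medskip
\noindent\textbf{Techniques.} Accumulating a correlation score and removing individuals whose score is too large comes from fingerprinting codes \citep{tardos2003,steinke2015}. Beta priors were used for fingerprinting by \citet{steinke2017}, and linearity of the posterior mean under conjugate priors is classical \citep{diaconis1979}. The usual fingerprinting score is centered at the secret mean, so a learner who could inspect all removals would gain information about that mean. The new step here is to leave scores uncentered and let the path itself position the corridor. Censoring is then public, and \eqref{eq:conj} holds on all paths at once.

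\section{Analysis and Proofs for the Lower Bounds (Section~\ref{sec:lower})}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lemm:real}}

Let $\chi$ be a fixed $C^\infty$ function of $\|w\|_2^2$ with values in $[0,1]$, equal to $1$ near the origin and to $0$ for $\|w\|_2\ge1/4$. Take disjoint sets $U_0,U_1$ of integer points, with a signal $h_u$ for each $u\in U_0$ and a reward $r_u$ for each $u\in U_1$. Define
\[
f(w,z)=\frac34-\sum_{u\in U_0}\chi(w-u)\langle h_u(z),w-u\rangle-\sum_{u\in U_1}\chi(w-u)\Big(\frac14+\frac{r_u(z)}2\Big)~.
\]
The summands have disjoint supports. Hence $f\in[0,1]$, and the norms of its gradient and Hessian are bounded by an absolute constant $C_0\ge1$. So $\ell(w,z)=f(w/C_0,z)$ is a smooth loss, and $\nabla\ell(C_0u,z)=-h_u(z)/C_0$ for $u\in U_0$. At such a point, an $\eps$-accurate reply $g$ gives a direction $-\sign(g)$ that agrees in sign with $-C_0g$, a vector within $C_0\eps$ of $D(h_u)$.

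Below, each $u\in U_1$ represents a complete sequence and carries its reward. If $w/C_0$ is within $1/4$ of some $u\in U_1$, let $\xi(w)$ be the sequence represented by $u$. Then $\ell(w,z)\ge(1-r_u(z))/2$, with equality at $w=C_0u$. For all other $w$ we have $\ell(w,z)\ge1/2$, and we let $\xi(w)$ be any fixed complete sequence. This proves \eqref{eq:real}. It remains to choose the points.

\medskip
\noindent{\bf Case (a).} Represent $(\xi_1,\ldots,\xi_t)$ by $\sum_{j\le t}3^j\xi_j$. These points are distinct, by uniqueness of balanced ternary expansions. Put the points with $t<T$ in $U_0$ and those with $t=T$ in $U_1$, and give each the signal or reward of its sequence. By induction, an $\eps$-accurate run follows a $C_0\eps$-admissible sequence.

\medskip
\noindent{\bf Case (b).} Let $M=8pT$. The loss will depend only on the first $p+M$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. A greedy choice therefore gives $2^{pT}$ words at pairwise distance greater than $M/4$, starting with the all-plus word. Assign to each incomplete sequence $\xi$ its own word $\Enc(\xi)$ among the remaining ones.

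For an integer $a$, let $\bit(a)=1$ if $a\bmod4\in\{0,1\}$ and $\bit(a)=-1$ otherwise. We apply this map coordinatewise. Note that
\begin{equation}
\bit(a+\delta)=\delta\,\bit(a+1)\qquad\text{for }\delta\in\{\pm1\}~.
\label{eq:bit}
\end{equation}
A point $u=(u',u'')\in\Z^p\times\Z^M$ represents the empty sequence if $\bit(u'')$ is within distance $M/8$ of the all-plus word. It represents $(\xi,\bit(u'))$ if $\bit(u'')$ is within distance $M/8$ of $\Enc(\xi)$. These cases are mutually exclusive, and the origin represents the empty sequence. Points representing complete sequences form $U_1$. A point $u$ representing an incomplete $\xi$ is put in $U_0$, with
\[
h_u(z)=\frac1{\sqrt2}\,\bit(u+\mathbf 1)\odot\Big(h_\xi(z),\ \frac{\Enc(\xi)}{\sqrt M}\Big)~,
\]
where $\odot$ is the coordinatewise product.

By \eqref{eq:bit}, after one $\eps$-accurate step from $u$, the bits of the new point agree in sign with a vector within $\sqrt2C_0\eps$ of $(D(h_\xi),\Enc(\xi)/\sqrt M)$. At most $2C_0^2\eps^2M\le M/8$ of the last $M$ bits can then differ from $\Enc(\xi)$. So the new point represents an extension of $\xi$ by one $2C_0\eps$-admissible step. Induction completes the proof. \qed

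\subsection{Proof of Proposition~\ref{prop:opt}}

We use one fact repeatedly. Fix a path, and let a table $x$ have independent entries with any means. Then $Y_t(x)-\E Y_t(x)$ has independent centered increments and final variance at most $pR\le s^2$. By Kolmogorov's inequality,
\begin{equation}
\P\Big(\max_{t\le R}|Y_t(x)-\E Y_t(x)|>10s\Big)\le0.01~.
\label{eq:kolm}
\end{equation}
When the means are $\mu$, we write $m_t=\E Y_t(x)=\sum_{u\le t}e_u\langle\sigma_u,\mu_{v_u}\rangle$.

\medskip
\noindent{\bf Step 1: every path has many typical nodes.} Call $v$ \emph{typical} if $16\eps p\le\|\mu_v\|_1\le5p/\sqrt b$. The prior density of a coordinate is at most $\Gamma(b+\frac12)/(\sqrt\pi\,\Gamma(b))\le\sqrt b$. Using the volume of the $\ell_1$ ball,
\[
\P(\|\mu_v\|_1<16\eps p)\le\frac{(32\eps p\sqrt b)^p}{p!}\le(32e\cdot2^{-32})^p\le2^{-25p}~.
\]
A coordinate is symmetric, and its moment of order $2k$ is $\prod_{i=1}^k\frac{2i-1}{2b+2i-1}\le(2k-1)!!/(2b)^k$. It is therefore sub-Gaussian with variance proxy $1/(2b)$. A union bound over sign vectors gives
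\[
\P(\|\mu_v\|_1>5p/\sqrt b)\le2^pe^{-25p}\le2^{-25p}~.
\]
So nodes are atypical independently, each with probability at most $2^{-24p}$. There are $2^{(p+2)R}$ paths. The probability that some path has at least $R/2$ atypical nodes is at most
\[
2^{(p+2)R}\cdot2^R\cdot2^{-12pR}\le2^{-8pR}\le1/256~.
\]
Fix $\mu$ outside this event, and fix the path of an $\eps$-admissible sequence.

\medskip
\noindent{\bf Step 2: the corridor follows the population.} Let $G$ be the event $\max_t|Y_t(x)-m_t|\le10s$, which has probability at least $0.99$. We show by induction that $|m_t-\rho_t|\le31s$. This holds for $t=0$. If it holds before round $t$, then every table in $G$ is visible at $v_t$.

By Chebyshev's inequality, $|\langle\sigma_t,x_{v_t}-\mu_{v_t}\rangle|\le10s$ with probability at least $0.99$. Hence the second signal has mean at least $0.96$ if $|\langle\sigma_t,\mu_{v_t}\rangle|\le s$, and mean at most $-0.96$ if $|\langle\sigma_t,\mu_{v_t}\rangle|>21s$. Admissibility gives two conclusions: $e_t=1$ whenever $v_t$ is typical, and always $|m_t-m_{t-1}|\le21s$. In particular, $|m_t-\rho_{t-1}|\le52s$.

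If $|m_t-\rho_{t-1}|\le10s$, then $|m_t-\rho_t|\le31s$ for either value of $d_t$. Otherwise the third signal equals $\sign(m_t-\rho_{t-1})$ on $G$, so $d_t$ has this sign. The center then moves by $21s$ toward $m_t$, and again $|m_t-\rho_t|\le31s$. This completes the induction. Every table in $G$ thus satisfies the second condition in \eqref{eq:reward}.

\medskip
\noindent{\bf Step 3: the corridor rises.} Visibility at $v_t$ is independent of $x_{v_t}$ and has some probability $\theta_t\ge0.99$. The first signal therefore has mean $\theta_t\mu_{v_t}/\sqrt p$, and \eqref{eq:sign} gives $\langle\sigma_t,\mu_{v_t}\rangle\ge\|\mu_{v_t}\|_1-4\eps p$. At least $R/2$ nodes are typical, and all of these have $e_t=1$. Hence
\[
m_R\ge\frac R2\cdot16\eps p-4\eps pR=4\eps pR~.
\]
By \eqref{eq:regime}, $\rho_R\ge m_R-31s\ge2\eps pR$. So the reward is $1$ on $G$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

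Let $x_1,\ldots,x_n$ be the tables behind the training examples, and let $x'$ be the table behind a fresh example. We must bound the probability that $x'$ satisfies \eqref{eq:reward} on the learner's path.

\medskip
\noindent{\bf Step 1: the posterior.} By induction on depth, a table is censored to a given $z\in\cZ$ if and only if it agrees with $z$ at all nodes where $z$ is visible. Thus
\[
D_\mu(\{z\})=\prod_{v:\,z\text{ visible at }v}\ \prod_{j=1}^p\frac{1+z_{v,j}\,\mu_{v,j}}2~.
\]
Given $S$, the coordinates $\mu_{v,j}$ are therefore independent. If $k_+$ and $k_-$ count the visible entries equal to $+1$ and $-1$ at $(v,j)$, the posterior density is proportional to $(1+u)^{b-1+k_+}(1-u)^{b-1+k_-}$. Its mean is $\hat\mu_{v,j}=(k_+-k_-)/(k_++k_-+2b)$, which proves \eqref{eq:conj}. Moreover, given $S$, the entries of $x'$ are independent with means $\hat\mu$.

\medskip
\noindent{\bf Step 2: conditions for a large reward.} On the learner's path, put $\hat m_t=\sum_{u\le t}e_u\langle\sigma_u,\hat\mu_{v_u}\rangle$, and consider
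\[
\text{(i) }\ \rho_R\ge2\eps pR~,\qquad
\text{(ii) }\ \max_t|m_t-\rho_t|\le51s~,\qquad
\text{(iii) }\ \max_t|\hat m_t-\rho_t|\le51s~.
\]
If (i) fails, the reward is zero. If (ii) fails, a reward of $1$ requires $|Y_t(x')-m_t|>10s$ for some $t$. We apply \eqref{eq:kolm} conditionally on $\mu$, $S$ and the learner's randomness, and get $\P(\text{reward }1,\text{ (ii) fails})\le0.01$. Applying \eqref{eq:kolm} conditionally on $S$ and the learner's randomness only, we likewise get $\P(\text{reward }1,\text{ (iii) fails})\le0.01$. It remains to show that (i)--(iii) hold together with probability at most $0.01$.

\medskip
\noindent{\bf Step 3: a uniform bound on final jumps.} For any path and any times $t_1,\ldots,t_n\in\{1,\ldots,R\}$, let
\[
\Delta=\sum_{i=1}^ne_{t_i}\big\langle\sigma_{t_i},\,x_{i,v_{t_i}}-\mu_{v_{t_i}}\big\rangle~.
\]
For a fixed path, fixed times and fixed $\mu$, this is a sum of at most $np$ independent centered variables, each ranging over an interval of length $2$. Let $y=4p\sqrt{nR}+2ns$. By Hoeffding's inequality,
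\[
\P(\Delta>y)\le e^{-y^2/(2np)}\le e^{-8pR-2nR}~.
\]
There are at most $8^{pR}R^n$ choices of path and times. So with probability at least $1-e^{-5}>0.99$, we have $\Delta\le y$ for all of them. We work on this event.

\medskip
\noindent{\bf Step 4: the identity.} Suppose that (i)--(iii) hold. Let $t_i$ be the last round in which $x_i$ is visible on the learner's path. Then $t_i\ge1$, and $x_i$ is visible at $v_t$ exactly when $t\le t_i$. Exchanging sums and using \eqref{eq:conj},
\begin{equation}
\sum_{i=1}^n\big(Y_{t_i}(x_i)-\hat m_{t_i}\big)
=\sum_{t=1}^Re_t\Big\langle\sigma_t,\sum_{i:\,t_i\ge t}(x_{i,v_t}-\hat\mu_{v_t})\Big\rangle
=2b\,\hat m_R~.
\label{eq:identity}
\end{equation}
By (i), (iii) and \eqref{eq:regime}, $\hat m_R\ge2\eps pR-51s\ge\eps pR$. On the left side, write
\[
Y_{t_i}(x_i)-\hat m_{t_i}=\big(Y_{t_i-1}(x_i)-m_{t_i-1}\big)+e_{t_i}\big\langle\sigma_{t_i},x_{i,v_{t_i}}-\mu_{v_{t_i}}\big\rangle+\big(m_{t_i}-\hat m_{t_i}\big)~.
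\]
The first term is at most $41s+51s$, by visibility and (ii). The last is at most $102s$, by (ii) and (iii). The middle terms sum to at most $y$. So \eqref{eq:identity} implies
\[
2b\eps pR\le196ns+4p\sqrt{nR}~.
\]
Substituting the values of $b$ and $s$ gives
\[
\frac{pR}{\eps}\le C\big(n\sqrt{pR}+np\eps+p\sqrt{nR}\big)~.
\]
This is false when $n\le c\min\{\sqrt{pR}/\eps,\ R/\eps^2\}$ with $c$ small enough. Since $R\ge T/4$, the proposition follows. \qed

\subsection{The Remaining Parameters}

\begin{prop}
\label{prop:small}
Let $p,T\ge1$, $0<\eps,\gamma\le c$ and $n\le c\min\{pT/\gamma^2,\,1/\eps^2\}$. There is a protocol of dimension $p$ and length at most $T$, with finite $\cZ$, such that every randomized map from $n$ examples to a complete sequence $\hat\xi$ has a distribution $D$ with $\E\,D(r_{\hat\xi})\le D(r_\xi)-4\gamma$ for all $\eps$-admissible $\xi$.
\end{prop}

\begin{proof}
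Let $\tau=\max\{4\eps,\,256\gamma/\sqrt{pT}\}$ and $k=\lceil(256\gamma/\tau)^2\rceil$. Then $k\le pT$ and $256\gamma\le\tau\sqrt k\le1/2$. An example $x\in\{\pm1\}^k$ has independent entries with means $\mu$, where $\mu$ is uniform on $\{\pm\tau\}^k$. Split the coordinates into at most $T$ blocks of size at most $p$. The protocol has one step for each block $B$, with signal $x_B/\sqrt{|B|}$ padded by zeros. Let $\sigma\in\{\pm1\}^k$ collect the chosen signs. The reward is $(1+F)/2$, where $F=\sin(a\langle\sigma,x\rangle)$ and $a=1/\sqrt k$.

For independent signs with means $\nu$,
\[
\E\,e^{\mathrm ia\langle\sigma,x\rangle}=\prod_{j=1}^k(\cos a+\mathrm i\sigma_j\nu_j\sin a)~.
\]
The modulus lies in $[1/2,1]$, because $\cos^ka\ge(1-\frac1{2k})^k\ge\frac12$. The argument is $\varphi=\sum_j\arctan(\sigma_j\nu_j\tan a)$, and $a\le\tan a\le2a$.

For an admissible sequence, \eqref{eq:sign} gives $\langle\sigma,\mu\rangle\ge(\tau-2\eps)k\ge\tau k/2$. With $\nu=\mu$,
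\[
\varphi=\frac{\langle\sigma,\mu\rangle}\tau\arctan(\tau\tan a)\in\big[\tau\sqrt k/4,\ 1\big]~,\qquad\text{so}\qquad\E F\ge\tau\sqrt k/16~.
\]
For the learner's sequence, condition on $S$. A fresh example has independent entries whose means are the posterior means $\hat\mu$, so $\E[F\mid S]\le2a\|\hat\mu\|_1$. Now $\E|\hat\mu_j|$ is $\tau$ times the total variation distance between $n$ independent signs of mean $\tau$ and $n$ of mean $-\tau$. By Pinsker's inequality, that distance is at most $2\tau\sqrt n$. Hence $\E F\le4\tau^2\sqrt{nk}\le\tau\sqrt k/32$ when $n\le(128\tau)^{-2}$, which our assumption ensures. This bound holds on average over $\mu$, and so for some $\mu$. For that $\mu$, the gap in reward is at least $\tau\sqrt k/64\ge4\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}

We apply the three propositions with $2C_0\eps$ in place of $\eps$.

\medskip
\noindent{\bf Part (a).} First let $T\ge C$ and $pT\ge C/\eps^2$. Then $N\le2\min\{\sqrt{pT}/\eps,\,T/\eps^2\}$. Apply Lemma~\ref{lemm:real}(a) to the corridor problem, and apply Proposition~\ref{prop:hard} to $\xi(\hat w)$. Conditionally on the event of Proposition~\ref{prop:opt}, the learner's expected reward is at most $0.03\cdot256/255<0.04$. So for some $\mu$, its expected reward is at most $0.04$ while every admissible sequence has reward at least $0.99$. By Lemma~\ref{lemm:real}, this is \eqref{eq:strong}.

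If instead $T<C$ or $pT<C/\eps^2$, then $N=O(\min\{pT/\gamma^2,\,1/\eps^2\})$. Proposition~\ref{prop:small} and Lemma~\ref{lemm:real}(a) give a distribution with $\E L_D(\hat w)\ge L_D^\eps(A)+2\gamma$.

\medskip
\noindent{\bf Part (b).} For $p\ge9$, let $T'=\min\{T,\lfloor p/9\rfloor\}$ and $p'=\lfloor p/(9T')\rfloor$, so that $p/18\le p'T'\le p/9$. Repeat the argument with parameters $(p',T')$ and Lemma~\ref{lemm:real}(b). It applies whenever $n\le cN(p',T',\eps,\gamma)$. Since $2p/\eps^2\ge1/\eps^2+\sqrt p/\eps$, this covers the stated range of $n$.

For $p<9$, use the one-step protocol of Proposition~\ref{prop:small}. For a single step, the proof of Lemma~\ref{lemm:real}(a) works with $\eta_1=C_0$ if we represent $\xi_1$ by itself. \qed

\section{Analysis and Proofs for the Upper Bounds (Section~\ref{sec:upper})}
\label{app:upper}

\subsection{Tools from Differential Privacy}

Write $S(f)$ for the empirical mean of $f$ on a sample $S$. A mechanism is $(\lambda,\delta)$-\emph{private} if, for every analyst, all samples $S,S'$ that differ in one point and every event $E$, its transcript satisfies $\P_S(E)\le e^\lambda\P_{S'}(E)+\delta$. We use two standard mechanisms \citep[Sections 3.3, 3.5 and 3.6]{dwork2014}. Both are $(\lambda,\delta)$-private, for $0<\lambda,\delta\le1/2$, and accept $K$ adaptively chosen functions $f:\cZ\to[-2,2]$.
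\begin{itemize}
\item \emph{Laplace mechanism.} If $|S|\ge C\sqrt K\log^{3/2}(K/\delta)/(\lambda\kappa)$, then with probability at least $1-\delta$ every answer is within $\kappa$ of $S(f)$.
\item \emph{Sparse vector mechanism.} Each query also has a threshold $\theta$. The mechanism answers ``above'' or ``below'', and halts after $B\le K$ answers ``above''. If $|S|\ge C\sqrt B\log^{3/2}(K/\delta)/(\lambda\kappa)$, then with probability at least $1-\delta$ every ``above'' has $S(f)\ge\theta-\kappa$ and every ``below'' has $S(f)\le\theta+\kappa$.
\end{itemize}

Let $S$ be drawn from $D$, and let $\phi:\cZ\to[-M,M]$ be determined by a $(\lambda,\delta)$-private transcript. Then
\begin{equation}
\big|\E[S(\phi)-D(\phi)]\big|\le2\lambda\,\E D(|\phi|)+2\delta M~.
\label{eq:transfer}
\end{equation}
Indeed, for $\phi\ge0$, swapping a point of $S$ with an independent copy gives $\E S(\phi)\le e^\lambda\E D(\phi)+\delta M$, and also the same inequality with $S$ and $D$ exchanged. Apply both to the positive and negative parts of $\phi$.

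\subsection{Scalar Queries}

\begin{prop}
\label{prop:scalar}
Let $0<\eps,\gamma\le1/2$. There is an online mechanism that uses at most
\[
C\Big(\frac1{\eps^2}+\frac{\sqrt k}{\eps}\Big)\log^5\frac{k}{\eps\gamma}
\]
examples and, with probability at least $1-\gamma$, answers each of $k$ adaptive queries $q:\cZ\to[-1,1]$ to within $\eps$ of $D(q)$.
\end{prop}

\begin{proof}
Set
\[
J=\lceil\log_2(1/\eps)\rceil~,\quad\kappa=\frac{\eps}{8J}~,\quad\lambda_j=\frac{2^{-j}}{24}~,\quad\omega_j=2^{-j-1}~,\quad B_j=\Big\lceil\frac{8\omega_j^2}{\kappa^2}\Big\rceil~,\quad\delta=\frac{c\gamma\kappa}{J^2}~.
\]
For $1\le j\le J$ we have $\omega_j=6\lambda_{j-1}\ge\kappa$. Hence $B_j\le9\omega_j^2/\kappa^2$ and $\sum_{j=1}^JB_j\le\kappa^{-2}$. Let $H_j$ be the Huber function with $H_j(0)=0$ whose derivative clips its argument to $[-\omega_j,\omega_j]$. It satisfies $\omega_j|u|-\omega_j^2/2\le H_j(u)\le\omega_j|u|$.

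\medskip
\noindent{\bf The mechanism.} Take independent samples $S_0,\ldots,S_J$. We access $S_0$ through a $(\lambda_0,\delta)$-private Laplace mechanism. For $j\ge1$, we access $S_j$ through a $(\lambda_j,\delta)$-private sparse vector mechanism with budget $B_j$. All have accuracy $\kappa$. We maintain functions $u_1,\ldots,u_J$ on $\cZ$, initially zero. A \emph{trial} for a query $q$ runs as follows.
\begin{enumerate}
\item Set $f_J=q$ and $f_{j-1}=(1+H_j'(u_j))f_j$. Since $\sum_{j\ge1}\omega_j\le1/2$, all $|f_j|\le2$.
\item Obtain an estimate $a$ of $S_0(f_0)$.
\item For $j=1,\ldots,J$ in order, and for $\zeta=\pm1$, test $S_j(\zeta f_j)$ against the threshold $\zeta a+3j\kappa$. At the first answer ``above'', add $\kappa\zeta f_j/4$ to $u_j$. Abort if this was the $B_j$-th update of $u_j$, and otherwise start a new trial for $q$.
\item If all answers are ``below'', return $a$.
\end{enumerate}
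There are at most $k+\kappa^{-2}$ trials. With $\Lambda=\log(k/(\eps\gamma))$, it suffices to take $|S_0|=O(\Lambda^{3/2}(\sqrt k/\kappa+\kappa^{-2}))$ and $|S_j|=O(\Lambda^{3/2}\kappa^{-2})$ for $j\ge1$. The total is within the claimed bound.

The full transcript of queries, estimates and test results is $(\lambda_j,\delta)$-private in $S_j$, since everything else acts as an analyst for mechanism $j$. Let $G$ be the event that all $J+1$ mechanisms are accurate. Then $\P(G^c)\le(J+1)\delta$.

\medskip
\noindent{\bf Aborting is unlikely.} Fix $j\ge1$ and define $\Phi(u)=S_{j-1}(u+H_j(u))-S_j(u)$. On $G$, an update of $u_j$ occurs only when $\zeta(S_j(f_j)-a)\ge(3j-1)\kappa$ and $|S_{j-1}(f_{j-1})-a|\le(3j-2)\kappa$. As $H_j'$ is $1$-Lipschitz and $|f_j|\le2$, the update changes $\Phi(u_j)$ by at most
\[
\frac\kappa4\,\zeta\big(S_{j-1}(f_{j-1})-S_j(f_j)\big)+\frac{\kappa^2}8\le-\frac{\kappa^2}8~.
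\]
Let $E$ be the event of aborting at level $j$, let $u$ be the final value of $u_j$, and let $M=\kappa B_j/2$. We always have $|u|\le M$ and $|\Phi(u)|\le3M$. On $E\cap G$ we have $\Phi(u)\le-B_j\kappa^2/8$. Therefore
\[
\E[\mathbf 1_E\Phi(u)]\le-\frac{B_j\kappa^2}8\,\P(E)+4M(J+1)\delta~.
\]
For a lower bound, apply \eqref{eq:transfer} to $\mathbf 1_E\,(u+H_j(u))$ on $S_{j-1}$ and to $\mathbf 1_E\,u$ on $S_j$. This gives
\[
\E[\mathbf 1_E\Phi(u)]\ge\E\big[\mathbf 1_E\,D\big(H_j(u)-6\lambda_{j-1}|u|\big)\big]-6\delta M\ge-\frac{\omega_j^2}2\,\P(E)-6\delta M~.
\]
Since $\omega_j^2/2\le B_j\kappa^2/16$, the two bounds yield $\P(E)\le8(4J+10)\delta/\kappa$. Summing over $j$, the probability of aborting is at most $\gamma/2$.

\medskip
\noindent{\bf Returned answers are accurate.} On $G$, every returned answer satisfies $|a-S_J(q)|\le(3J+1)\kappa\le\eps/2$. Let $E'$ be the event that some returned answer has $|a-D(q)|>\eps$. On $E'$, let $\phi=\sign(a-D(q))\,q$ for the first such answer, and let $\phi=0$ otherwise. Then $S_J(\phi)-D(\phi)\ge\eps/2$ on $E'\cap G$, and \eqref{eq:transfer} gives
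\[
\frac\eps2\,\P(E')-3\,\P(G^c)\le2\lambda_J\P(E')+2\delta~.
\]
As $\lambda_J\le\eps/24$, we get $\P(E')\le CJ\delta/\eps\le\gamma/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{theo:upper} and~\ref{theo:main} and Corollary~\ref{corr:est}}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
(a) Fix an $\eps$-net of the unit ball with at most $(3/\eps)^p$ points. The runs whose replies lie in the net have at most $(3/\eps)^{pT}$ outputs, and one of these runs is $\eps$-accurate. Minimizing the empirical risk over these outputs gives expected risk at most $L_D^\eps(A)+C\sqrt{pT\log(3/\eps)/n}$.

(b) We use Kashin's representation \citep{lyubarskii2010}. There is an absolute constant $K_0$ such that, for every $p$, some matrix $U\in\R^{p\times2p}$ of operator norm $1$ has the following property: every $x$ in the unit ball equals $Ua$ for some $a$ with $\|a\|_\infty\le K_0/\sqrt p$. Let $a(x)$ be such a vector of least Euclidean norm. To answer a gradient query at $w$, ask the $2p$ scalar queries $\sqrt p\,a_j(\nabla\ell(w,\cdot))/K_0$ with accuracy $\eps/(\sqrt2K_0)$, rescale the answers, and apply $U$. The Euclidean error is at most $\eps$. Now use Proposition~\ref{prop:scalar} with $k=2pT$.

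(c) Use a fresh batch of $m$ examples at each step. The expected norm of the error is at most $1/\sqrt m$. By McDiarmid's inequality, the norm exceeds $(1+\sqrt{2\log(T/\gamma)})/\sqrt m$ with probability at most $\gamma/T$. So $m=O(\log(T/\gamma)/\eps^2)$ suffices.

In (b) and (c) the run is $\eps$-accurate with probability at least $1-\gamma$. Since $0\le\ell\le1$, its output matches $A$.
\end{proof}

Theorem~\ref{theo:main} is the combination of Theorems~\ref{theo:lower}(a) and~\ref{theo:upper}.

\begin{proof}[Proof of Corollary~\ref{corr:est}]
The upper bound is Theorem~\ref{theo:upper}(b,c) with $\gamma$ a small constant. For the lower bound, suppose first that $T\ge C$ and $pT\ge C/\eps^2$. A procedure whose run is accurate with probability $2/3$ gives a learner with risk at most $L_D^\eps(A)+1/3$. This contradicts \eqref{eq:strong} when $n\le c\min\{\sqrt{pT}/\eps,\,T/\eps^2\}$. In the remaining cases the claimed bound has order $1/\eps^2$, which is already needed to estimate the mean of a single random sign.
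\end{proof}

\end{document}
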